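# The Shape of the Generalized Shortest Path Feature Vector on Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized shortest path kernel represents a graph by the numbers $n_{d,x}$ of node pairs that have exactly $x$ shortest paths, of length $d$. We ask which of these entries are non-zero. We answer this for Erdős–Rényi and planted partition graphs of constant average degree $c>1$. The largest number of shortest paths between two nodes is
$$\frac{2\log n-\log\log n}{\log(c/(c-1))}+O_P(1),$$
and we determine its asymptotic distribution. The non-zero entries asymptotically fill an explicit triangle, and we find the size of every entry inside it up to a factor $n^{o(1)}$. As a consequence, we obtain the dimension of the feature vector, which is asymptotic to an explicit constant times $\log^2 n$.

## 1 Introduction

The shortest path kernel [5] compares graphs through their histograms of distances. Hermansson, Johansson and Watanabe [7] refined it by recording how many shortest paths join each pair of nodes, and used the refinement to classify sparse random graphs. The length of the resulting feature vector depends on the graph. They point out that it may be large, and suggest binning the path counts. It is natural to ask how large it is on their random graph models.

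Worst-case bounds do not help here. Even with bounded degrees, the number of shortest paths can be exponential in the distance [3,13], which would allow a power of $n$. The law of a typical pair does not help either, since the largest count is decided by events of probability about $n^{-2}$. At that scale, shortest paths can merge and split, and one short cycle can double their number.

Earlier results on counting shortest paths in random graphs concern typical pairs. Benjamini et al. [2] found the limit law for two random nodes of a random regular graph. For Erdős–Rényi graphs there are approximate formulas for the joint law of distance and count [11], and mean-field estimates of the average count [12]. The range of the index $d$ is the diameter, which is known to first order from [4,6] and up to $O_P(1)$ from Riordan and Wormald [10]. We know of no previous result on the range of $x$, or on the joint range of $(d,x)$.

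In this paper we determine both. From [4,10] we take the idea of growing a neighborhood until it is large, and of comparing it with a branching process. A product of two martingale limits appears in our formulas, as it does for typical distances [8]. Our main additional tool is a Poisson approximation for the paths between such neighborhoods that stays accurate at every polynomial scale of probability.

Section 2 fixes notation, and Sect. 3 describes the models. The results are stated in Sect. 4 and proved in Sect. 5. Section 6 lists some open questions.

## 2 Preliminaries

A *geodesic* is a shortest path. We write $d(u,v)$ for the distance between two nodes and $\sigma(u,v)$ for the number of geodesics between them, with $\sigma=0$ for disconnected pairs. The *GSPI feature vector* of [7] has entries
$$n_{d,x}=|\{\{u,v\}: d(u,v)=d,\ \sigma(u,v)=x\}|,\qquad d,x\ge1 .$$
Let $\dim(G)$ be the number of its non-zero entries, and let $M=\max_{u\ne v}\sigma(u,v)$.

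An event holds *whp* if its probability tends to 1. It is *negligible* if its probability is $O(n^{-D})$ for every fixed $D$. Disjoint subgraphs are always node-disjoint. We put $\pi(\mu,j)=e^{-\mu}\mu^j/j!$.

In a graph with independent edges, the *weight* $w(\gamma)$ of a possible subgraph $\gamma$ is the probability that it is present. The weight of a family $\Gamma$ is the sum of the weights of its members. The inequalities of Harris and Janson [9] state that
$$\prod_{\gamma\in\Gamma}(1-w(\gamma))\le \mathbb P[\text{no member of }\Gamma\text{ is present}]\le e^{-w(\Gamma)+\Delta}.\tag{1}$$
Here $\Delta$ is the sum of $w(\gamma\cup\gamma')$ over pairs of distinct members that share an edge.

## 3 Random Graph Models

Fix $c>1$ and $\alpha\in(-1,1)$. The $n$ nodes carry signs $s_v=\pm1$, and the sizes of the two sign classes differ by at most one. Each pair $uv$ is independently an edge with probability
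$$\frac cn(1+\alpha s_us_v)(1+O(1/n)).$$
This covers $G(n,c/n)$ and the two-cluster graphs of [7].

Let $(Z_t)$ be the branching process with Poisson($c$) offspring and $Z_0=1$, and let $q$ be its extinction probability. Put
$$c_*=cq<1,\qquad \rho=\frac c{c-1}.$$
The martingale $Z_t/c^t$ converges almost surely and in every $L^p$ to a limit $W$. This limit vanishes exactly on extinction and has a strictly positive density on $(0,\infty)$ [1]. By [10, Lemma 2.1],
$$\mathbb P[0<Z_t<m]=O\big(c_*^{\,t-\log_c m}\big)\qquad(m\ge2).\tag{2}$$

A *branch* is the subtree of a child of the root. Let $\mathcal B$ be the event that at least two branches are infinite. Let $g$ be the sub-probability density of $\log W$ on $\mathcal B$, and define
$$\Phi(t)=\sum_{j\in\mathbb Z}(g*g)(\log t+j\log c).$$
Then $\Phi(ct)=\Phi(t)$. We show in Sect. 5.6 that $\Phi$ is continuous and strictly positive.

## 4 Results

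**Theorem 1.** *Let $x=\log_\rho(n^2/\log n)+O(1)$ be an integer. Then*
$$\mathbb P[M<x]=e^{-\lambda}+o(1),\qquad\text{where}\quad \lambda=\frac{c\,n^2}{2x\rho^{x}}\,\Phi\big((c-1)nx\big).$$
*In particular, $M=\log_\rho(n^2/\log n)+O_P(1)$.*

**Remark.** Two mechanisms compete. An ordinary pair has $x$ geodesics with probability about $\rho^{-x}/x$, and there are about $n^2$ pairs. A node on a short even cycle can have its geodesics doubled, so it needs only $x/2$ routes, and there are about $n$ such pairs. Both mechanisms give $2\log_\rho n$ to first order. The first wins only in the $\log\log n$ term.

To describe the whole vector, put
$$N(d,x)=n^2\,c_*^{\,d-\log_c n}\,\rho^{-x}.$$

**Theorem 2.** *For every $\zeta>0$ there is a constant $C_\zeta$ such that whp the following hold for all $d,x\ge1$ simultaneously.*

- *(a) $n_{d,x}\le n^{\zeta}N(d,x)$.*
- *(b) If $d\ge\log_c(n\log^2n)$ and $N(d,x)\ge n^\zeta$, then $n_{d,x}\ge n^{-\zeta}N(d,x)$.*
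- *(c) If $d\le(1-\zeta)\log_cn$ and $x>C_\zeta$, then $n_{d,x}=0$.*

**Remark.** After division by $\log n$, the non-zero entries fill the triangle with corners
$$\Big(\tfrac1{\log c},\,0\Big),\qquad\Big(\tfrac1{\log c}+\tfrac2{\log(1/c_*)},\,0\Big),\qquad\Big(\tfrac1{\log c},\,\tfrac2{\log\rho}\Big).$$
The others lie asymptotically on the $d$-axis. The second corner is the known diameter. None of this depends on $\alpha$, so whatever distinguishes the two models lies in finer properties of the entries.

**Corollary 1.** *In probability,*
$$\frac{\dim(G)}{\log^2n}\longrightarrow\frac{2}{\log\rho\,\log(1/c_*)}.$$

*Proof.* By (c) and Theorem 1, there are whp $O(\zeta\log^2n)$ non-zero entries with $d\le\log_c(n\log^2n)$. For larger $d$, an entry is non-zero if $N(d,x)\ge n^{2\zeta}$, and zero if $N(d,x)<n^{-\zeta}$. Count lattice points and let $\zeta\to0$. □

## 5 Analysis

Throughout this section,
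$$L=\log n,\qquad K=n^\epsilon,\qquad \ell_0=\lceil\log_c(nL^2/K^2)\rceil .$$
The constant $\epsilon>0$ is sufficiently small in terms of $c,\alpha$ and the parameters $\zeta,\delta,k$ used below. The constant $D$ is arbitrarily large and is chosen after $\epsilon$. The symbol $\eta$ stands for a quantity of the form $L^{O(1)}/K$, not always the same one. Implicit constants may depend on all fixed parameters, except that those in $n^{O(\epsilon)}$ and $n^{O(\epsilon^2)}$ depend only on $c$.

### 5.1 Balls

Let $\tau_u$ be the first $t$ for which the set of nodes at distance $t$ from $u$ is empty or has at least $K$ elements. This set $A_u$ is the *frontier*, and the nodes closer to $u$ form the *interior*. The *ball* $T_u$ consists of $u$ and all edges that meet the interior. It is *regular* if $\tau_u\le L^2$ and $|A_u|\le2cK$.

A ball that is a tree is *forked* if its frontier meets at least two branches. It is *$\delta$-forked* if its frontier is non-empty and its branches can be split into two groups, each containing at least a $\delta$ fraction of the frontier. We fix one such split for each $\delta$-forked ball.

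We use the same terms for the branching process stopped by the same rule, writing $\tau$ for the stopping time and $A=Z_\tau$. A *shape* is an ordered rooted tree.

**Lemma 1.** *Fix $k$ distinct roots.*

- *(a) The event that some ball is not regular is negligible. The same holds for the stopped branching process.*
- *(b) Let $P$ be the probability that $k$ independent stopped processes have given regular shapes. The balls are disjoint trees of these shapes with probability $(1+O(n^{-1/2}))P$. The probability that they are disjoint, have breadth-first trees of these shapes, and contain $s$ further edges in prescribed positions is at most $2(3c/n)^sP$. The latter bound also holds for searches stopped at prescribed earlier depths.*
- *(c) The probability that the balls are regular, and that their union has $j$ components and cyclomatic number at least $\nu$, is at most $n^{-(1-3\epsilon)(k-j+\nu)}$.*

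*Proof.* Mark the roots as seen. Expose the pairs at the interior nodes, ball by ball, in breadth-first order. An edge to an unseen node gives a child. Any other new edge is *surplus*.

As long as regularity has not failed, at most $B=O(KL^2)$ nodes have been seen. Given the past, the number of children of a node is a sum of independent indicators, each of mean at most $3c/n$, with total mean $c+O(B/n)$. It therefore equals $m\le B$ with probability $\pi(c,m)e^{O((m+1)B/n)}$. At most $B^2$ pairs are tested for being surplus, and each test succeeds with probability at most $3c/n$. Multiplying these probabilities gives (b).

The union in (c) has at least $k-j+\nu$ surplus edges, and $3cB^2/n\le n^{-1+3\epsilon}$. This gives (c).

For (a), Chernoff's bound shows that a level of size less than $K$ is followed by one of size more than $2cK$ with negligible probability. By (b) and (2), it is also negligible that $\lfloor L^2\rfloor$ levels all have size in $(0,K)$. □

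If $T_u$ and $T_v$ intersect, then $d(u,v)\le\tau_u+\tau_v$, so all $u$–$v$ geodesics lie in $T_u\cup T_v$. A graph of cyclomatic number $\nu$ has at most $2^\nu$ paths between two given nodes. Hence Lemma 1 gives, whp,
$$\text{every ball is regular with at most one cycle, and }\ \sigma(u,v)\le2\ \text{ if }T_u\text{ meets }T_v.\tag{3}$$
By Lemma 1(c), the $k$th factorial moment of the number of other regular balls meeting a given regular ball is at most $n^{3k\epsilon}$, for every $k$. So, outside a negligible event,
$$\text{no ball meets more than }n^{4\epsilon}\text{ balls.}\tag{4}$$

The following functions will describe the number of geodesics:
$$\psi_y(\mu)=e^{-\mu/(c-1)}\sum_{j\ge y}\pi(\mu,j)=\sum_{j\ge y}\rho^{-j}\pi(\rho\mu,j),\qquad \Psi_y(t)=\sum_{\ell\in\mathbb Z}\psi_y(tc^\ell/n).$$
Note that $\psi_y\le\rho^{-y}$ and $\Psi_y(ct)=\Psi_y(t)$.

In the stopped process, let $Y$ be the sum of $Z_i$ over those $i<\tau$ for which one node of generation $i+1$ has more than half of generation $\tau$ in its subtree. The next lemma is proved in Sect. 5.6.

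**Lemma 2.** *Let $y=\Theta(L)$ be an integer, and let $A,A'$ come from independent processes.*

- *(a) $\sup_t\mathbb E\,\Psi_y(tA)=O(\rho^{-y}/y)$.*
- *(b) $\mathbb E[\Psi_y(AA');\text{ both forked}]=(c+o(1))\,\Phi((c-1)ny)\,\rho^{-y}/y$. Requiring both to be $\delta$-forked lowers this by at most $(\omega(\delta)+o(1))\rho^{-y}/y$. Here $\omega$ depends only on $c$ and $\delta$, and tends to $0$ with $\delta$.*
- *(c) $\mathbb EY=O(1)$.*

### 5.2 Paths Between Balls

Condition on the balls of a bounded number of roots, and suppose that they are regular. They may overlap. Let $T$ be their union and $R$ its node set. Let $F$ be the set of nodes of $R$ that lie in no interior, so $|F|=O(K)$. Pairs that avoid all interiors are still unexposed.

A *link* is a possible path of length between $1$ and $\ell_0$ that has both ends in $F$ and all other nodes outside $R$. It is *short* if its length is at most $\ell_0/2$. A present link is *defective* if it is short or meets another present link. Let $Q$ be the number of defective links.

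Summing over the signs of the inner nodes shows that the $a$–$b$ links of length $j$ have weight
$$\frac{c^j}n(1+\alpha^js_as_b)(1+O(n^{-1/2})).\tag{5}$$
Likewise, all paths of length $j\le\ell_0$ between any two given nodes have weight at most $3c^j/n$. So the links have total weight $O(L^2)$, and the short links have total weight $O(1/K)$.

**Lemma 3.** *Let $\Gamma_1,\dots,\Gamma_m$ be a bounded number of sets of links, with no link in two of them. Let $X_i$ count the present links of $\Gamma_i$, and let $\Pi_i$ be independent Poisson variables with means $w(\Gamma_i)$. There is a constant $C=C(\epsilon,D)$ with the following properties.*

- *(a) $\mathbb P[Q>C]=O(n^{-D})$.*
- *(b) Let $S$ be any set of vectors, and let $S^-$ be the set of vectors obtained from its members by lowering each coordinate by at most $C$. Then*
$$\mathbb P[X\in S,\ Q=0]\le(1+\eta)\,\mathbb P[\Pi\in S]+O(n^{-D}),$$
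$$\mathbb P[X\in S,\ Q>0]\le\eta\,\mathbb P[\Pi\in S^-]+O(n^{-D}).$$
- *(c) Suppose $\sum y_i\le L^3$. Suppose that each $\Gamma_i$ with $y_i>0$ consists of all links of one length greater than $\ell_0/2$ between two disjoint subsets of $F$ of size $\Omega(K)$. Then $\mathbb P[X=y,\ Q=0]\ge(1-\eta)\,\mathbb P[\Pi=y]$.*

*Proof.* Let $H$ be a graph of unexposed pairs with at most $L^5$ nodes. An *ear* of $H$ is a path of length between $1$ and $\ell_0$, made of unexposed pairs not in $H$, with one end in $V(H)$, the other end in $V(H)\cup F$, and no inner node in $V(H)\cup R$. The ears of $H$ have weight
$$O\big(L^5Kc^{\ell_0}/n\big)\le\eta.$$
The links that meet $H$ also have weight at most $\eta$. Indeed, those with an end in $H$ obey the same bound, and those with an inner node in $H$ have weight $O(K^2L^5\ell_0c^{\ell_0}/n^2)$.

A link that meets $H$ and is not contained in $H$ contains an ear of $H$, as we see by cutting it at the nodes of $H$. In particular, a link $\gamma'\ne\gamma$ that shares an edge with a link $\gamma$ is made of $j\ge1$ ears of $\gamma$ and subpaths of $\gamma$. The ordered list of oriented ears determines $\gamma'$ up to four choices of its ends. Thus, for any family of links,
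$$\Delta\le O(L^2)\sum_{j\ge1}(2\eta)^j,$$
which is again of the form $\eta$. Put $\Gamma=\bigcup\Gamma_i$. By (1),
$$\mathbb P[\text{no link of }\Gamma\text{ disjoint from }H\text{ is present}]\le(1+\eta)e^{-w(\Gamma)},\tag{6}$$
and this event is independent of the presence of $H$.

A *step* from $H$ adds one of the following:

- an ear of $H$;
- a short link disjoint from $H$;
- a link $\gamma$ disjoint from $H$, together with an ear of $H\cup\gamma$.

The possible steps from $H$ have total weight at most $\eta$.

(a) Let $H^*$ be the union of the defective links. From any proper subgraph $H$ of $H^*$ built by steps, a further step within $H^*$ is available. To see this, take a defective link not contained in $H$. If it meets $H$, it contains an ear. Otherwise it is short, or it meets another defective link, and that link supplies the ear for a step of the third kind.

Put $J=\lceil2D/\epsilon\rceil$. The probability that some graph built from the empty graph in $J$ steps is present is at most $\eta^J=O(n^{-D})$. Outside this event, $H^*$ is built in fewer than $J$ steps. It then has $O(J)$ nodes in $F$ and cyclomatic number at most $2J$, so it contains at most $C$ links.

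(b) Since the total weight of all links is $O(L^2)$, it is negligible that $L^3$ disjoint links are present. Let $\mathcal F$ be the family of present links of $\Gamma$ that are not defective, and let $y$ be its vector of class counts. The possible families with counts $y$ have total weight at most $\prod_iw(\Gamma_i)^{y_i}/y_i!$.

If $Q=0$, then $y=X$. Apply (6) to $\bigcup\mathcal F$ and sum over $\mathcal F$ to get the first bound.

If $Q>0$, then outside the exceptional event of (a) we have $y\in S^-$, and $H^*$ is built in between $1$ and $J$ steps. The possible graphs $H^*$ have total weight at most $\eta$, and $H^*$ is disjoint from $\mathcal F$. Apply (6) to $H^*\cup\bigcup\mathcal F$ and sum to get the second bound.

(c) Choose disjoint links one at a time. By (5), avoiding the earlier links removes at most a fraction $\eta$ of the weight of the relevant class. So the disjoint families $\mathcal F$ with counts $y$ have weight at least $(1-\eta)\prod_iw(\Gamma_i)^{y_i}/y_i!$.

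Given that $\mathcal F$ is present, forbid every step from $\bigcup\mathcal F$ and every link of $\Gamma$ disjoint from $\bigcup\mathcal F$. By the lower bound in (1), this has probability at least $(1-\eta)e^{-w(\Gamma)}$. It forces $Q=0$ and makes $\mathcal F$ the set of all present links of $\Gamma$. These events are mutually exclusive for different $\mathcal F$, and summing gives (c). □

Suppose that we prescribe an integer $\bar\ell(a,b)\le\ell_0$ for some of the pairs $\{a,b\}\subseteq F$, and put $\mu=\sum c^{\bar\ell(a,b)}/n$. Consider the links joining these pairs. By (5):

- those of exactly the prescribed length have weight $\mu+O(1/K)$;
- those of smaller length have weight $\mu/(c-1)+O(1/K)$.

Here the terms involving $\alpha$ contribute $O(L^3\max(1/c,|\alpha|)^{\ell_0})$, which is $O(1/K)$ for small $\epsilon$. Since $\pi(\cdot,j)$ is 1-Lipschitz, the corresponding Poisson variables satisfy
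$$\mathbb P[\Pi_{\rm shorter}=0,\ \Pi_{\rm exact}=j]=\rho^{-j}\big(\pi(\rho\mu,j)+O(1/K)\big).\tag{7}$$
Lemma 3(b) now gives, for $y\ge1$,
$$\mathbb P[\text{no shorter link, and at least }y\text{ of the prescribed length}]\le\psi_y(\mu)+O(\eta\rho^{-y}+n^{-D}).\tag{8}$$

We first apply this to two roots $u,v$ whose balls are disjoint and have non-empty frontiers. Their *gap* is $d(u,v)-\tau_u-\tau_v$. The *middle part* of a geodesic is its subpath from $A_u$ to $A_v$. The $A_u$–$A_v$ links have weight at least $L^2-o(1)$, so by (6),
$$\text{a gap greater than }\ell_0\text{ is negligible.}\tag{9}$$
When the gap is at most $\ell_0$, the middle parts are exactly the shortest present $A_u$–$A_v$ links. Let $X$ be their number. A link from $a$ to $b$ accounts for $\sigma(u,a)\sigma(b,v)$ geodesics. Summing (8) over the gap gives
$$\mathbb P[X\ge y\mid T_u,T_v]\le\Psi_y(|A_u||A_v|)+O(\eta\rho^{-y}+n^{-D})=O(L\rho^{-y}+n^{-D}).\tag{10}$$

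### 5.3 Several Pairs at Once

Call a pair *clean* if its balls are disjoint regular trees with non-empty frontiers, its gap is at most $\ell_0$, and the middle parts of its geodesics are pairwise disjoint.

Consider $k$ pairs $(u_i,v_i)$, which may share nodes. Condition on all their balls, supposing that each pair has disjoint regular tree balls with non-empty frontiers. By Lemma 1(c), we may assume that $T$ has cyclomatic number at most $2D$, at a cost of $O(n^{-D})$ in probability.

Cut a geodesic of a clean pair at the nodes of $R$. Each piece is an edge of $T$ or a link within the middle part. Call the geodesic *direct* if exactly one piece is a link. Let $\mathcal G_i$ be the set of links on the direct geodesics of pair $i$.

**Lemma 4.**

- *(a) If $Q\le C$, then all but $O(1)$ geodesics of a clean pair are direct, and these use distinct links.*
- *(b) $\mathbb P[\text{all pairs are clean and }|\bigcup_i\mathcal G_i|\ge y]=O(L^k\rho^{-y}+n^{-D})$.*
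- *(c) Suppose that the $2k$ balls are disjoint. Let $1\le\ell_i\le\ell_0$ and $1\le x_i\le L^2$, and put $\mu_i=|A_{u_i}||A_{v_i}|c^{\ell_i}/n$. The probability that each pair $i$ is clean, with gap $\ell_i$ and $x_i$ geodesics, is*
$$\rho^{-\sum x_i}\Big(\prod_i\pi(\rho\mu_i,x_i)+O(\eta)\Big)+O(n^{-D}).$$
- *(d) In (c), suppose that all balls are $\delta$-forked and $x_i\ge x\to\infty$. Require also that, for each pair and each of the four choices of a group of branches at each end, at least $\delta^2x/2$ geodesics use both groups. Then the formula holds with the product multiplied by $1-o(1)$.*

*Proof.* (a) Boundedly many geodesics lie inside $T$. A geodesic with two or more links contains a short link. Distinct geodesics use distinct links, because their middle parts are disjoint.

(b) Fix the gaps, in at most $\ell_0^k$ ways. This fixes the distances $d_i=d(u_i,v_i)$. Let $\bar\ell(a,b)$ be the maximum of
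$$d_i-d_T(u_i,a)-d_T(b,v_i)$$
over $i$ and over both orders of $a,b$, whenever some such term is finite. No node of $F$ lies in an interior, so $\bar\ell\le\ell_0$.

A present link shorter than $\bar\ell$ would give a $u_i$–$v_i$ walk of length less than $d_i$ for some $i$. A link of $\mathcal G_i$ has length at most $\bar\ell$, and hence exactly $\bar\ell$. Now apply (8).

(c) Let $\Gamma_i$ consist of the $A_{u_i}$–$A_{v_i}$ links of length $\ell_i$. Let $\Gamma_0$ consist of the shorter such links, for all $i$.

Suppose $Q=0$. A $u_i$–$v_i$ path of length at most $\tau_{u_i}+\tau_{v_i}+\ell_0$ then contains exactly one link, since no short link is present. That link joins $A_{u_i}$ to $A_{v_i}$. So on $\{Q=0\}$ our event is exactly $X=(0,x_1,\dots,x_k)$.

Lemma 3(b,c) and the calculation in (7) give the stated probability for this part. If some $\ell_i\le\ell_0/2$, the product is $O(1/K)$ and only the upper bound is needed.

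If $0<Q\le C$, our event implies $X_0=0$ and $X_i\ge x_i-O(1)$, by (a). By Lemma 3(b), this contributes $O(\eta\rho^{-\sum x_i}+n^{-D})$. Lemma 3(a) covers $Q>C$.

(d) The upper bound follows from (c). For the lower bound, split each $\Gamma_i$ into four classes and apply Lemma 3(c). Given their sum $x_i$, the four Poisson counts are multinomial with probabilities at least $(1-o(1))\delta^2$. The law of large numbers finishes the proof. □

### 5.4 The Largest Number of Shortest Paths

*Proof of Theorem 1.* Here $\rho^x=\Theta(n^2/x)$, and $\lambda$ is bounded. We may assume (3), and that the event in (9) occurs for no pair. Every pair with at least $x$ geodesics then has disjoint balls and gap at most $\ell_0$.

**Step 1: pairs with a cycle in a ball do not contribute.** The expected number of pairs with disjoint regular balls that both have a cycle is at most $n^{6\epsilon}$. Such a pair needs $X\ge x/4$, which has probability $n^{-1/2+o(1)}$ by (10). These pairs therefore contribute $o(1)$ in expectation.

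Suppose now that $T_u$ has one cycle and $T_v$ is a tree. Let $f$ be the fraction of nodes $a\in A_u$ with $\sigma(u,a)=2$.

*Case $f\le1/2$.* Fix the gap. Use three classes of $A_u$–$A_v$ links: the shorter ones, and those of the right length with $\sigma(u,a)=1$ and with $\sigma(u,a)=2$. Their weights are $\mu/(c-1)$, $(1-f)\mu$ and $f\mu$, up to $O(1/K)$.

Let $z>1$ solve $z+z^2=2\rho$, so that $z>\sqrt\rho$. Markov's inequality gives
$$\mathbb P[\Pi_0=0,\ \Pi_1+2\Pi_2\ge y]\le z^{-y}\exp\big(\mu[(1-f)z+fz^2-\rho]+o(1)\big)\le2z^{-y}.$$
By Lemma 3(b), the pair has at least $x$ geodesics with probability $O(Lz^{-x})=n^{-2\log_\rho z+o(1)}$. The expected number of candidate pairs is at most $n^{1+3\epsilon}$. Since $2\log_\rho z>1$, the contribution is $o(1)$ for small $\epsilon$.

*Case $f>1/2$.* The surplus edge of $T_u$ joins two consecutive levels. The nodes with two geodesics from $u$ are those in the subtree of its deeper end. Given the breadth-first tree, the surplus edge therefore has at most $Y$ possible positions.

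The pair needs $X\ge x/2$. By Lemma 1(b), (10) and Lemma 2(a,c), the expected number of such pairs is at most
$$O(n)\,\mathbb E\big[Y\,\Psi_{\lceil x/2\rceil}(AA')\big]+o(1)=O(n\rho^{-x/2}/x)+o(1)=o(1).$$

**Step 2: reduction to good pairs.** Let $U'$ count the unordered pairs that have at least $x$ geodesics, disjoint regular forked tree balls, and gap at most $\ell_0$.

If $M\ge x$, choose a pair with $\sigma\ge x$ at the smallest possible distance. Its geodesics share neither a common first edge nor a common last edge. By Step 1, whp its balls are trees, and they are therefore forked. Hence whp $M\ge x$ if and only if $U'>0$. By Lemma 1(b), (10) and Lemma 2(b),
$$\mathbb EU'\le\lambda+o(1).\tag{11}$$

Call a pair *good* if it is clean, has $\delta$-forked balls, has at least $x$ geodesics, and meets the requirement of Lemma 4(d). Let $U\le U'$ count the unordered good pairs. Put
$$\lambda_\delta=\tfrac12n^2\,\mathbb E[\Psi_x(AA');\text{ both }\delta\text{-forked}].$$
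By Lemma 2(b), $\lambda-O(\omega(\delta))-o(1)\le\lambda_\delta\le\lambda+o(1)$.

**Step 3: factorial moments.** We claim that, if $\epsilon$ is small in terms of $k$ and $\delta$, then
$$\mathbb E[U(U-1)\cdots(U-k+1)]=\lambda_\delta^k+o(1).\tag{12}$$

First consider $k$-tuples of pairs whose $2k$ balls are disjoint. Sum Lemma 4(d) over the gaps and over $x\le x_i\le L^2$. Larger $x_i$ contribute $O(n^{-D})$ by Lemma 4(a,b). For each pair, extending the sum to all $\ell\in\mathbb Z$ and all $x_i\ge x$ changes it by $O(\rho^{-x}/K)$. Averaging with Lemma 1(b) gives $\lambda_\delta^k+o(1)$.

For the remaining tuples, let $T$ have $j$ components and cyclomatic number $\nu$. Let $m$ be the number of distinct sets
$$\{\text{component of }u_i,\ \text{component of }v_i\}.$$
These sets cover all components, so $j\le2m$. A link of $\mathcal G_i$ joins the component of $u_i$ to that of $v_i$. So Lemma 4(a) gives $|\bigcup\mathcal G_i|\ge mx-O(1)$. By Lemmas 1(c) and 4(b), these tuples contribute at most
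$$n^{\,j-2m-(1-3\epsilon)\nu+6k\epsilon+o(1)}.\tag{13}$$
This is $o(1)$ unless $\nu=0$ and $j=2m$.

In that case $m<k$, since otherwise all the balls would be disjoint. So there are two distinct good pairs $(u,v)$ and $(u',v')$ such that $u,u'$ lie in one tree of $T$ and $v,v'$ lie in another. Name them so that $d(u',v')\le d(u,v)$.

Choose a group of branches at $u$ that avoids the first edge of the $T$-path from $u$ to $u'$. If $u=u'$, either group will do. Choose a group at $v$ in the same way. At least $\delta^2x/2-O(1)$ direct $u$–$v$ geodesics use both groups. If the link of one of them also lay on a direct $u'$–$v'$ geodesic, we would have
$$d(u',v')=d_T(u',u)+d(u,v)+d_T(v,v')>d(u,v),$$
which is a contradiction.

Thus $|\bigcup\mathcal G_i|\ge mx+\delta^2x/2-O(1)$. The bound (13) gains a factor $n^{-\delta^2}$ and is again $o(1)$. This proves (12).

**Step 4: conclusion.** By (11), and (12) with $k=1$,
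$$\mathbb P[U\ne U']\le\mathbb E[U'-U]\le O(\omega(\delta))+o(1).$$
Fix $k$ and $\delta$, and choose $\epsilon$ so that (12) holds for all orders up to $k$. The Bonferroni inequalities give
$$|\mathbb P[M<x]-e^{-\lambda}|\le O(\omega(\delta))+2(\lambda+1)^k/k!+o(1).$$
The left side does not depend on $k$, $\delta$ or $\epsilon$, so it tends to zero.

Finally, at $x=\log_\rho(n^2/L)+t$ we have $\lambda=\Theta(\rho^{-t})$, with constants independent of $t$. This gives the $O_P(1)$ statement. □

### 5.5 The Entries of the Feature Vector

*Proof of Theorem 2.* (a) By (3), (9) and Theorem 1, we need only consider $d=O(L^2)$ and $\rho^x\le n^2$, and only count pairs that obey (3) and have no gap greater than $\ell_0$. By Markov's inequality, it suffices to bound the expected count for each $(d,x)$ by $n^{O(\epsilon)}N(d,x)$.

Suppose that the balls are disjoint and that $s\in\{0,1,2\}$ of them have a cycle. Then $\tau_u+\tau_v\ge d-\ell_0\ge d-\log_cn$. By Lemma 1(b) and (2), such balls occur with probability at most
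$$n^{-s+O(\epsilon)}c_*^{\,d-\log_cn}.$$
The pair also needs $X\ge x/2^s$. Apply (10), and note that $n^{-s}\rho^{-x/2^s}\le\rho^{-x}$ because $\rho^x\le n^2$.

If the balls intersect, then $x\le2$. The case $d=1$ is trivial. Otherwise there are $i<\tau_u$ and $j<\tau_v$ with $i+j=d-2$. The searches to these depths are disjoint, and each ends in a level of size in $(0,K)$. By Lemma 1(b) and (2), this has probability at most $n^{O(\epsilon)}c_*^d$, which suffices.

(b) Fix an admissible $(d,x)$. Then $d=O(L)$ and $x\le2\log_\rho n$. All estimates below are uniform in $(d,x)$.

Choose $z\in[c^{1/4}K,c^{3/4}K]$ and an integer $\ell\le\ell_0$ with $z^2c^\ell/n=x/\rho$. Write $d-\ell=h_1+h_2$ with $|h_1-h_2|\le1$, and put $r=\lceil\log_cK\rceil$. The lower bound on $d$ ensures that $h_i>r$.

Say that a ball has *type $i$* if it is a tree with $\tau=h_i$ and with frontier size in $[z,(1+\epsilon^2)z]$. Let $\theta_i$ be the corresponding probability for the branching process. We claim that
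$$\theta_i=\Omega(c_*^{\,h_i-r}),\qquad\text{and hence}\qquad\theta_i=\Omega\big(c_*^{(d-\log_cn)/2}\big).\tag{14}$$

Differentiating the iterated generating function at $0$ gives
$$\mathbb P[Z_t=1]=\prod_{j=1}^tc\,\mathbb P[Z_j=0]=\Theta(c_*^t),$$
because $\mathbb P[Z_j=0]=q-O(c_*^j)$. Take $t=h_i-r$. It is negligible that the process reaches $K$ and then falls back to $1$ by time $t$.

Now restart the process from this single node. With probability bounded below, its limit satisfies $Wc^r/z\in[1+\epsilon^2/3,\,1+2\epsilon^2/3]$. Almost surely, both $Z_r/c^r$ and $\max_{j<r}Z_j/c^{r-1}$ tend to $W$. So on this event, apart from probability $o(1)$, the restarted process first reaches $K$ at time $r$, with a size in the required range. This proves (14).

Let $U$ now count the ordered clean pairs of types $(1,2)$ that have gap $\ell$ and $x$ geodesics. Then $n_{d,x}\ge U/2$. For balls of these types, $x\le\rho\mu\le(1+3\epsilon^2)x$. Hence
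$$\pi(\rho\mu,x)\ge e^{-3\epsilon^2x}\pi(x,x)\ge n^{-O(\epsilon^2)},$$
which dominates the error $\eta$ in Lemma 4(c). It follows that
$$\mathbb EU\ge n^{2-O(\epsilon^2)}\theta_1\theta_2\rho^{-x}\ge n^{-O(\epsilon^2)}N(d,x).$$

To bound $\mathbb EU^2$, consider two counted pairs $(u,v)$ and $(u',v')$. There are three cases.

1. *All four balls are disjoint.* By Lemmas 1(b) and 4(c), the contribution is $(1+O(n^{-\epsilon/2}))(\mathbb EU)^2$.

2. *Both $T_{u'}$ and $T_{v'}$ meet $T_u\cup T_v$.* By (4), the contribution is $O(n^{8\epsilon})\,\mathbb EU$.

3. *Exactly one of them does, say $T_{u'}$.* By Lemma 1(b) and (4), the expected number of such quadruples with the right types is $O(n^{3+4\epsilon}\theta_1\theta_2^2)$. The ball $T_{v'}$ is a component of $T$. It contains an end of the link of every direct $u'$–$v'$ geodesic, and of no direct $u$–$v$ geodesic. So Lemma 4(a,b) bounds the conditional probability by $O(L^2\rho^{-2x})$. The contribution is at most $n^{5\epsilon}(\mathbb EU)^2/(n\theta_2)$.

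By (14), $n\theta_i=\Omega(n^{\zeta/2})$. Also $\mathbb EU\ge n^{\zeta/2}$. For small $\epsilon$ we therefore have
$$\operatorname{Var}U=O(n^{-\epsilon/2})(\mathbb EU)^2.$$
Chebyshev's inequality and a union bound over the $O(L^2)$ choices of $(d,x)$ prove (b).

(c) By (3), it suffices to consider pairs with disjoint balls and $\sigma\le4X$. The links of length at most $(1-\zeta)\log_cn$ have weight $O(K^2n^{-\zeta})\le n^{-\zeta/2}$. So the probability that $\lceil6/\zeta\rceil$ disjoint ones are present is at most $n^{-3}$. By Lemma 3(a), a pair at distance at most $(1-\zeta)\log_cn$ has $X\le\lceil6/\zeta\rceil+C$, except with probability $O(n^{-3})$. A union bound over the pairs finishes the proof. □

### 5.6 Branching Process Estimates

We first check the properties of $\Phi$, by a classical Fourier argument. Let $h(t)$ be $t$ times the density of $W$ for $t>0$, and $0$ for $t\le0$. The characteristic function $\phi$ of $W$ satisfies $\phi(c\xi)=e^{c(\phi(\xi)-1)}$. Differentiating gives
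$$\phi'(c\xi)=\phi(c\xi)\phi'(\xi).$$
By the Riemann–Lebesgue lemma, $\phi(\xi)\to q<1/c$ as $|\xi|\to\infty$. Hence $|\phi'(\xi)|=O(|\xi|^{-1-2\beta})$ for some $\beta\in(0,1)$.

Since $\phi'/i$ is the Fourier transform of $h$, we may take $h$ to be $\beta$-Hölder. This gives $h(t)=O(t^\beta)$. Together with $\int t\,h(t)\,dt=\mathbb EW^2<\infty$, it also gives $h(t)=O(t^{-\beta/(1+\beta)})$. So $\sum_jh(c^jt)$ is bounded. In other words, $\log W$ modulo $\log c$ has a bounded density on $\{W>0\}$.

The periodization of $g$ is therefore bounded. It is positive almost everywhere, since with positive probability $cW$ is a sum of exactly two independent positive copies of $W$. The function $\Phi$ is the circular convolution of this periodization with itself. It is therefore continuous and strictly positive.

*Proof of Lemma 2.* For $j\ge1$, the function $\pi(e^s,j)$ is unimodal in $s$, is at most $1$, and has integral $1/j$. Thus $\sum_\ell\pi(tc^\ell,j)=O(1)$, uniformly in $t$ and $j$. Moreover,
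$$\mu\,\partial_\mu\pi(\mu,j)=j\pi(\mu,j)-(j+1)\pi(\mu,j+1).$$
It follows that $\Psi_y(t)=O(\rho^{-y})$ and $t\Psi_y'(t)=O(y\rho^{-y})$.

If $A=0$, then $W=0$. If $A\ge K$, then $c^\tau W$ is a sum of $A$ independent copies of $W$. By Chebyshev's inequality it equals $A(1+O(K^{-1/3}))$, except with probability $O(K^{-1/3})$. Since $\Psi_y(ct)=\Psi_y(t)$, we may replace $A,A'$ by $W,W'$ inside $\Psi_y$ in (a) and (b). The cost is $O(y\rho^{-y}K^{-1/3})=o(\rho^{-y}/y)$.

Suppose that, on some event, the logarithm of a variable $V$ has periodized density $p(t)$ at the point $\log t$. On that event the expectation of $\Psi_y(V)$ is
$$\int_0^\infty\psi_y(\mu)\,p(n\mu)\,\frac{d\mu}\mu=\sum_{j\ge y}\frac{\rho^{-j}}j\,\mathbb E\,p(nS_j/\rho),\tag{15}$$
where $S_j$ is a sum of $j$ independent standard exponential variables. Taking $V=tW$, for which $p$ is bounded uniformly in $t$, proves (a).

For $V=WW'$ on $\mathcal B\cap\mathcal B'$ we have $p=\Phi$. Now $S_j/j\to1$ in probability, $\Phi$ is uniformly continuous in $\log t$, and $\sum_{j\ge y}\rho^{-j}=c\rho^{-y}$. So (15) equals
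$$(c+o(1))\,\Phi(ny/\rho)\,\rho^{-y}/y,$$
and $\Phi(ny/\rho)=\Phi((c-1)ny)$ by periodicity.

By the bound just proved for $tW$, changing the event for one process on a set of probability $\theta$ changes the expectation by $O(\theta\rho^{-y}/y)$. As $K\to\infty$, the indicator of being forked converges almost surely to that of $\mathcal B$. On $\mathcal B$, the shares of the branches in the frontier converge, and at least two of the limits are positive. The probability of being forked but not $\delta$-forked is therefore at most $o(1)$ plus a quantity that tends to $0$ with $\delta$. This proves (b).

For (c), condition on $Z_i=m\ge1$. Let $W^{(1)}_t,\dots,W^{(m)}_t$ be the martingales of the $m$ subtrees. If subtree $a$ ever holds more than half of a generation, then
$$2\sup_tW_t^{(a)}>\sum_{b=1}^m\inf_tW_t^{(b)}.$$
The infima are independent, identically distributed, and positive with positive probability. So the right side is $\Omega(m)$, except with probability $e^{-\Omega(m)}$. By Doob's inequality, each supremum has a finite fourth moment. Hence some subtree holds a majority with probability $O(m^{-3})$.

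A majority node in generation $i+1$ has a majority parent in generation $i$. Using (2) with $m=c^{i/2}$, we obtain
$$\mathbb EY=O\Big(\sum_i\mathbb E[Z_i^{-2};\,Z_i>0]\Big)=O\Big(\sum_i\big(c_*^{i/2}+c^{-i}\big)\Big)=O(1).\qquad\square$$

## 6 Conclusions and Future Work

On sparse Erdős–Rényi and planted partition graphs, the GSPI feature vector has $\Theta(\log^2n)$ non-zero entries, and their logarithms are asymptotically an affine function on a triangle. The largest path count is logarithmic and has a discrete Gumbel-type law. Even without binning, the vector is thus longer than the distance histogram by only a logarithmic factor. These are limit statements for fixed $c$, and we do not claim that they are numerically accurate at the sizes used in the experiments of [7].

Two extensions seem worth studying. The first is to let the average degree grow with $n$. The second is to treat random regular graphs. Our proof uses the fluctuations of $W$ to tune the expected number of connecting paths to its most favorable value. Regular graphs have no such fluctuations, so the nodes on short cycles might determine the maximum there for some values of $n$.
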